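# PERFECT SIMULATION OF SUBCRITICAL HAWKES PROCESSES BY THINNING WITH AN ENVELOPE

Claude

*Autonomous unpublished manuscript*

## Abstract

Møller and Rasmussen showed that a subcritical Hawkes process with unpredictable marks can be simulated without edge effects, provided that a subsolution of the equation for the cluster length distribution is available and satisfies an integrability condition. We give a short proof under the same assumptions. The subsolution is used to thin every generation of the process, and the thinned generations are simulated one from another. Correctness reduces to the identity $p\cdot(q/p)=q$ at a single event. The proof involves no approximation of the cluster length distribution, no upper and lower processes, and no tilted or size-biased clusters. Thinning also gives a brief proof of the Møller–Rasmussen contraction theorem, although the simulation no longer depends on that theorem.

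*Keywords:* Edge effect; envelope; marked Hawkes process; perfect simulation; Poisson cluster process; thinning

2020 Mathematics Subject Classification: Primary 60G55; Secondary 60J80, 68U20

## 1. Introduction

Hawkes processes [7] describe events that trigger further events, as earthquakes trigger aftershocks [13]. We work with their cluster representation [8], in the generality of Møller and Rasmussen [12]. Let $Q$ be a probability distribution on a mark space $M$, let $\gamma\colon(0,\infty)\times M\to[0,\infty)$ be measurable, and let $\mu\ge0$ be a locally integrable function on $\mathbb R$.

**Definition 1.** (*Hawkes process with unpredictable marks.*)

- (a) A *cluster* $C_s$ started at time $s$ has one event in generation $0$, located at $s$.
- (b) Each event $t$ of generation $n$ independently receives a mark $Z\sim Q$. Given $Z$, its *offspring* form a Poisson process on $(t,\infty)$ with intensity $\gamma(\cdot-t,Z)$. The offspring of generation $n$ make up generation $n+1$.
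- (c) The *immigrants* form a Poisson process with intensity $\mu$. The Hawkes process $X$ is the collection of marked events in independent clusters started at the immigrants.

Throughout, the mean number of offspring of an event satisfies
$$
0<\bar\nu<1,\qquad\text{where}\quad \bar\nu=\mathrm E\int_0^\infty\gamma(r,Z)\,dr .
$$

The problem is to simulate $X$ exactly on a window $B=[0,t_+)$, where $0<t_+\le\infty$. The difficulty is that infinitely many immigrants may precede time $0$, and their clusters may reach $B$. The main result of [12] is an algorithm that overcomes this in almost surely finite time, under condition (3) below.

The algorithm in [12], which is reviewed in [1], follows Brix and Kendall [2] in selecting exactly those immigrants whose clusters last beyond time $0$. The selection probabilities involve the distribution function $F$ of the cluster length, which is not explicitly available in general. Møller and Rasmussen derive a fixed point equation for $F$, prove a contraction theorem [12, Theorem 1], and squeeze the selected immigrants between upper and lower processes in the manner of [9]. They then draw entire clusters conditioned on being long.

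Two later methods avoid $F$ by changing the law of a whole cluster. For stationary unmarked processes with light tails, Chen [4] tilts the cluster exponentially by the sum of all its parent–offspring delays, identifies the tilted branching law, and corrects by rejection; see also [5]. For a stationary marked model, Petrillo [14, Section S6.1] proposes clusters together with a distinguished event in the window, and accepts a proposal if that event is the cluster's first one there. This needs no bound on the cluster length. It does require size-biased clusters, for which the standard tool is the spine decomposition [11].

Our aim is to prove the result of [12], in its full generality, by looking at only one event and its immediate offspring. We make no attempt to decide which immigrants will reach $B$. We keep too many of them, with a known probability $p$, and thin all later generations with the same function $p$. The hypothesis of [12] then says that an event is at least as likely to be kept as it is to have a kept offspring. This inequality lets us pass directly from one thinned generation to the next.

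The closest precedent known to us for this step is the algorithm of Brunet *et al.* [3] for the tip of a branching random walk. It follows only those particles whose descendants reach a target, and it needs the solution of the nonlinear equation for the probability of doing so. Here an inequality replaces the equation, and the slack becomes a probability of killing, as in Doob's transform by a superharmonic function [6]. Lemma 1 below is an intertwining of two Markov kernels, a notion familiar from [15]. None of this theory is used in the proofs.

Section 2 introduces envelopes and gives examples. Section 3 contains the algorithm and its proof, which uses only Sections 2.1 and 2.2. Section 4 proves the contraction theorem of [12], and Section 5 discusses extensions.

## 2. Preliminaries and examples

### 2.1. Thinning and broods

By induction, generation $n$ of a cluster has mean size $\bar\nu^n$. In particular, clusters are almost surely finite.

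Let $p\colon\mathbb R\to[0,1]$ be a Borel function. The *$p$-thinning* $G^p$ of a set $G$ of event times is obtained by keeping each $t\in G$ independently with probability $p(t)$. The $p$-thinning of a Poisson process with intensity $\lambda$ is a Poisson process with intensity $p\lambda$ (see, e.g., [10, Chapter 5]).

The *brood* of an event is the $p$-thinning of its offspring times. For an event at $s$ with mark $Z$, the brood is thus a Poisson process with intensity $p(t)\gamma(t-s,Z)$, $t>s$. Averaging over the mark, it is nonempty with probability
$$
q(s)=1-\mathrm E\exp\Big(-\int_0^\infty p(s+r)\gamma(r,Z)\,dr\Big). \tag{1}
$$

**Definition 2.** The function $p$ is an *envelope* for $B$ if $p=1$ on $B$ and $q\le p$ outside $B$.

### 2.2. The assumption of Møller and Rasmussen

Let $\mathcal C$ be the set of Borel functions $f\colon[0,\infty)\to[0,1]$, each extended by $0$ to the negative half-line. With this convention, the operator of [12, Equation (10)] reads
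$$
\varphi(f)(t)=\mathrm E\exp\Big(-\int_0^\infty\big(1-f(t-r)\big)\gamma(r,Z)\,dr\Big),\qquad t\ge0. \tag{2}
$$
The algorithm of [12, Section 5] takes as input a function $f\in\mathcal C$ such that
$$
f\le\varphi(f)\qquad\text{and}\qquad\int_{-\infty}^0\big(1-f(-s)\big)\mu(s)\,ds<\infty. \tag{3}
$$
Any such $f$ gives an envelope, namely
$$
p(s)=1-f(-s)\ \text{ for } s<0,\qquad p=1\ \text{ on } B,\qquad p=0\ \text{ on }[t_+,\infty). \tag{4}
$$
Indeed, $p(u)\le1-f(-u)$ for all $u\ne0$, so (1) and (2) give $q(s)\le1-\varphi(f)(-s)\le p(s)$ for $s<0$. For $s\ge t_+$ we have $q(s)=0$.

### 2.3. Examples

Let $\bar h(r)=\mathrm E\gamma(r,Z)/\bar\nu$, which is a probability density on $(0,\infty)$. In both examples, $p=1$ on $B$ and $p=0$ on $[t_+,\infty)$. Since $1-e^{-x}\le x$, such a function is an envelope whenever
$$
\bar\nu\int_0^\infty p(s+r)\bar h(r)\,dr\le p(s),\qquad s<0. \tag{5}
$$

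**Example 1.** (*Light tails.*) Suppose that $\theta>0$ satisfies $\bar\nu\mathcal L(\theta)\le1$, where $\mathcal L(\theta)=\int_0^\infty e^{\theta r}\bar h(r)\,dr$. As in [12, Proposition 3], take $p(s)=e^{\theta s}$ for $s<0$. Then $p(s+r)\le e^{\theta r}p(s)$ for $s<0$, and (5) follows.

**Example 2.** (*Power tails.*) Suppose that $t_+<\infty$ and that $\bar h(r)\le cr^{-a}$ for all $r>0$, where $a>1$. This includes the Pareto density of [12, Example 3]. Choose $\delta\in(0,1)$ with $(1-\delta)^{-a}<1/\bar\nu$, and then choose $K$ so large that
$$
(1-\delta)^{-a}+c(\delta K)^{-a}\Big(t_++\frac K{a-1}\Big)\le\frac1{\bar\nu}.
$$
Take $p(s)=(K/(K-s))^a$ for $s<0$, so that $\int_{\mathbb R}p=t_++K/(a-1)$. Fix $s<0$. If $r\le\delta(K-s)$, then
$$
p(s+r)\le\Big(\frac{K}{K-s-r}\Big)^a\le(1-\delta)^{-a}p(s).
$$
If $r>\delta(K-s)$, then $\bar h(r)\le c(\delta K)^{-a}p(s)$. Integrating over these two ranges gives (5).

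## 3. Perfect simulation

Fix an envelope $p$ for $B$, and interpret $0/0$ as $0$.

**Algorithm 1.** The following steps generate sets of times $Y_0,Y_1,\dots$ and record marked events in $B$.

1. Generate $Y_0$ as a Poisson process with intensity $p\mu$.
2. Given $Y_n$, treat each $t\in Y_n$ independently, as follows.
   - (a) If $t\in B$, draw a mark $Z\sim Q$ and a brood for $(t,Z)$, and record $(t,Z)$.
   - (b) If $t\notin B$, then with probability $q(t)/p(t)$ draw a brood for $t$ conditioned on being nonempty. Otherwise give $t$ the empty brood.

   Let $Y_{n+1}$ be the union of these broods.
3. Repeat step 2 until $Y_n=\emptyset$. The output consists of all recorded marked events.

**Remark 1.** The conditioned brood in step 2(b) can be obtained by repeatedly drawing a mark and a brood until the brood is nonempty. This is called for only if $q(t)>0$, so it ends almost surely. The algorithm therefore needs only operations of the kind used in [12]: drawing marks, drawing Poisson processes, and evaluating (1). The last of these corresponds to one application of $\varphi$, whereas [12] iterates $\varphi$ a random number of times.

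The following lemma says that step 2 carries each thinned generation of a cluster to the next.

**Lemma 1.** *Fix $s\in\mathbb R$. Let $G_n$ be the set of times of generation $n$ in $C_s$, and let $A_n$ be the set of marked events of $C_s$ that lie in $B$ and belong to generations $0,\dots,n-1$.*

*Start step 2 from $Y_0=\{s\}$ with probability $p(s)$, and from $Y_0=\emptyset$ otherwise. Let $O_n$ be the set of marked events recorded from $Y_0,\dots,Y_{n-1}$. Then, for every $n\ge0$,*
$$
(O_n,Y_n)\overset{d}{=}(A_n,G_n^p).
$$

*Proof.* For $n=0$ this is the definition of $Y_0$. For the induction step, condition on $(A_n,G_n)$. The marks and offspring of the events in $G_n$ are then still to be drawn, independently for different events. Compare two ways of treating an event $t\in G_n$.

- (I) Draw its mark $Z$ and its brood, and record $(t,Z)$ if $t\in B$.
- (II) Keep $t$ with probability $p(t)$. If it is kept, apply step 2 to it; if not, record nothing and give it the empty brood.

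If $t\in B$, then $p(t)=1$ and the two procedures coincide. If $t\notin B$, neither procedure records anything. In that case each produces a nonempty brood with probability
$$
q(t)=p(t)\cdot\frac{q(t)}{p(t)},
$$
and the conditional law of a nonempty brood is the same in both. So (I) and (II) always give the same joint law of record and brood.

Apply either procedure independently to all of $G_n$, and add the records to $A_n$. With (I), the result is $(A_{n+1},G_{n+1}^p)$. With (II), it is the result of one round of step 2 started from $(A_n,G_n^p)$. By the induction hypothesis, the latter is distributed as $(O_{n+1},Y_{n+1})$. ∎

**Theorem 1.** *Let $0<\bar\nu<1$, and let $p$ be an envelope for $B=[0,t_+)$. The marked events recorded by Algorithm 1 are distributed as the restriction of $X$ to $B$. Almost surely, every point of $Y_0$ has finitely many descendants in the algorithm, so the algorithm terminates if $\int_{\mathbb R}p\mu<\infty$.*

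*In particular, suppose that (3) holds and that $p$ is given by (4). If $t_+<\infty$, the algorithm almost surely terminates with a perfect sample. If $t_+=\infty$, the whole contribution of the immigrants before time $0$ is almost surely produced in finitely many steps.*

*Proof.* In the setting of Lemma 1,
$$
\mathrm E\sum_n|Y_n|=\sum_n\mathrm E|G_n^p|\le\sum_n\bar\nu^n<\infty .
$$
Hence, almost surely, the run is finite, and both $O_n$ and $A_n$ are constant from some $n$ onwards. Letting $n\to\infty$ in the lemma shows that the final record is distributed as the restriction of $C_s$ to $B$.

Step 1 generates the $p$-thinning of the immigrants. Algorithm 1 therefore amounts to performing the run of Lemma 1 independently for each immigrant $s$, and the first part follows from Definition 1(c). For the second part, (4) is an envelope by Section 2.2. The function $p\mu$ is integrable on $(-\infty,0)$ by (3), and on $[0,\infty)$ when $t_+<\infty$ by the local integrability of $\mu$. ∎

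This completes the proof of the perfect simulation result. The remaining remarks in this section are supplementary.

**Remark 2.** The equality in law holds immigrant by immigrant. Thus, when $t_+=\infty$, the points of $Y_0\cap(-\infty,0)$ that have a recorded descendant are distributed as the immigrants before $0$ whose clusters reach $[0,\infty)$. This is the process called $I_2$ in [12], for which the upper and lower processes were built. Here it comes as a by-product, together with its clusters on $[0,\infty)$.

**Remark 3.** Suppose that $\mu$ is constant, and let $G_n$ refer to $C_0$. By Lemma 1 and Tonelli's theorem, Algorithm 1 satisfies
$$
\mathrm E\sum_n|Y_n|=\mu\sum_n\mathrm E\sum_{r\in G_n}\int_{\mathbb R}p(s+r)\,ds=\frac{\mu}{1-\bar\nu}\int_{\mathbb R}p(s)\,ds .
$$
For instance, let $\gamma(r,z)=0.9e^{-r}$, $\mu=1$ and $t_+=10$. Example 1 applies with $\theta=0.1$. On average the sets $Y_n$ then contain 200 points in total, of which 100 are recorded.

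**Remark 4.** The count in Remark 3 leaves out the rejected trials of Remark 1, whose mean number may be infinite. The same is true of the rejected clusters in [12]; see [4, Proposition 2]. For the envelope of Example 1, step 2(b) at a time $t<0$ can instead be carried out with no loop and no evaluation of $q$, provided that the distribution of $(R,Z)$ below can be sampled.

With probability $\bar\nu\mathcal L(\theta)$, draw $(R,Z)$ from the distribution proportional to $e^{\theta r}\gamma(r,z)\,dr\,Q(dz)$, and draw a brood $\Psi$ for $(t,Z)$. If $\Psi$ has no point before $t+R$, return $\Psi\cup\{t+R\}$ with probability $p(t+R)e^{-\theta(t+R)}$. In every other case return $\emptyset$. This is the first-point selection of [14], applied to a single brood.

To verify the rule, recall the Mecke equation [10, Theorem 4.1]: for a Poisson process $\Psi$ with intensity $\lambda$ and measurable $H\ge0$,
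$$
\mathrm E\sum_{u\in\Psi}H(u,\Psi)=\int\mathrm E\,H(u,\Psi\cup\{u\})\,\lambda(u)\,du .
$$
Now let $Z\sim Q$, let $\Psi$ be a brood for $(t,Z)$, and let $D$ be a measurable set of nonempty configurations. Applying the equation given $Z$, with $H(u,\Psi)=\mathbf 1(u=\min\Psi,\ \Psi\in D)$, we obtain
$$
\frac{\mathrm P(\Psi\in D)}{p(t)}
=\mathrm E\int_0^\infty e^{\theta r}\gamma(r,Z)\,\frac{p(t+r)}{e^{\theta(t+r)}}\,
\mathbf 1\big(\Psi\cap(t,t+r)=\emptyset,\ \Psi\cup\{t+r\}\in D\big)\,dr .
$$
The left-hand side is the probability of $D$ under step 2(b), and the right-hand side is its probability under the rule.

## 4. The distribution of the cluster length

Let $L$ be the time of the last event of $C_0$, and let $F(t)=\mathrm P(L\le t)$. For $f\in\mathcal C$, put $f_0=f$ and $f_{n+1}=\varphi(f_n)$, and write $\|\cdot\|$ for the supremum norm on $[0,\infty)$.

The next result is [12, Theorem 1], together with the fixed point equation on which it rests. The underlying first-moment estimate is the same as in [12]. Reading $\varphi$ as a thinning probability removes the need for truncated clusters, the mean value theorem, and the fixed point theorem for complete spaces.

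**Theorem 2.** *Let $0<\bar\nu<1$. Then $\varphi$ maps $\mathcal C$ into itself, and*
$$
\|\varphi(f)-\varphi(g)\|\le\bar\nu\|f-g\|,\qquad f,g\in\mathcal C. \tag{6}
$$
*Its only fixed point in $\mathcal C$ is $F$. For all $f\in\mathcal C$ and $n\ge0$,*
$$
\|F-f_n\|\le\bar\nu^n\|F-f\|\le\frac{\bar\nu^n}{1-\bar\nu}\|\varphi(f)-f\|\le\frac{\bar\nu^n}{1-\bar\nu}, \tag{7}
$$
*so that $f_n\to F$ uniformly. If $f\le\varphi(f)$ then $f_n\uparrow F$, and if $f\ge\varphi(f)$ then $f_n\downarrow F$.*

*Proof.* Let $R_j$ be the offspring times of an event at $0$, and attach to them independent uniform variables $U_j$ on $(0,1)$. The right-hand side of (2) is the probability that no offspring survives thinning by $r\mapsto1-f(t-r)$. That is,
$$
\varphi(f)(t)=\mathrm P\big(U_j\le f(t-R_j)\text{ for all }j\big). \tag{8}
$$
Thus $\varphi$ preserves order, and $\varphi(f)\in\mathcal C$, measurability following from (2) and Tonelli's theorem.

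The events in (8) for $f$ and for $g$ can differ only if some $U_j$ lies between $f(t-R_j)$ and $g(t-R_j)$. The mean number of such $j$ is at most $\bar\nu\|f-g\|$, which proves (6).

Given the $R_j$, the lengths $L_j$ of the clusters that they start are independent with distribution function $F$. For $t\ge0$, we have $L\le t$ exactly when $L_j\le t-R_j$ for all $j$. This has conditional probability $\prod_jF(t-R_j)$, as does the event in (8) with $f=F$. Hence $\varphi(F)=F$.

Iterating (6) with $g=F$ gives the first inequality in (7), and hence both convergence and uniqueness. The second inequality follows from
$$
\|F-f\|\le\|\varphi(F)-\varphi(f)\|+\|\varphi(f)-f\|\le\bar\nu\|F-f\|+\|\varphi(f)-f\|,
$$
and the third from $\|\varphi(f)-f\|\le1$. Finally, since $\varphi$ preserves order, an inequality between $f_0$ and $f_1$ is inherited by $f_n$ and $f_{n+1}$. ∎

## 5. Extensions and open problems

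The proof of Lemma 1 uses neither the order of the real line nor the Poisson law of the offspring. It applies equally to spatial Hawkes processes with a Borel window $B$, and to other offspring laws with mean size less than one, if $q(s)$ is defined as the probability of a nonempty brood. The Poisson law of the immigrants serves only to generate their $p$-thinning in step 1.

Heavy tails were left open in [12], and the method of [14] handles them for the stationary model considered there. Theorem 1 and Example 2 give another solution when $\mu$ is bounded, $t_+<\infty$, and $\bar h(r)\le cr^{-a}$ for some $a>1$. The constant $K$ in that example is crude, and we make no claim about practical speed.

Like the algorithm of [12], and unlike that of [14], Algorithm 1 needs an envelope as input. A smallest envelope always exists, namely $p^*(s)=\mathrm P(C_s\text{ has an event in }B)$. It is an envelope because a cluster started outside $B$ meets $B$ exactly when the cluster of one of its first-generation events does, so that $q=p^*$ outside $B$. It is the smallest because the run in Lemma 1 can record something only if $s$ is kept, which gives $p^*(s)\le p(s)$ for every envelope $p$. By Remark 3, it would be useful to have explicit envelopes for general $\bar h$ whose integrals are close to that of $p^*$.
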